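# A critical quasinormality condition and the boundedness of dual augmented Lagrangian sequences beyond error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiplier estimates of the safeguarded augmented Lagrangian method are known to be bounded under relaxed quasinormality. For constraints with locally Lipschitz gradients this condition is equivalent to a local error bound, and no weaker condition works for all objective functions at once. We prove boundedness, for continuously differentiable data, under a strictly weaker condition that involves the objective. For tame constraints, such as semialgebraic or real analytic ones, it suffices to test relaxed quasinormality along critical directions. Suppose in addition that the objective is tame or has a locally Lipschitz gradient. Then, for almost every linear perturbation of the objective alone, the estimates along a convergent primal subsequence are bounded if and only if its limit is a KKT point. With twice continuously differentiable data, the usual projected update and summable tolerances, and again for tame constraints and almost every such perturbation, the whole dual sequence converges whenever the primal sequence converges to a KKT point.

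## 1 Introduction

We study the safeguarded augmented Lagrangian method [1] for smooth problems with equality and inequality constraints. Along with each primal iterate, the method computes an estimate of the Lagrange multipliers. If these estimates are bounded along a convergent primal subsequence, then the limit is a KKT point. The converse can fail, and the question is what must be assumed to obtain it.

Boundedness is classical under the Mangasarian–Fromovitz condition, and it was proved under quasinormality in [3, 13]. Andreani, Haeser, Schuverdt and Secchin [5, Theorem 3] proved it under *relaxed quasinormality* (RQN), which also covers the constant rank-type conditions.

Andreani, Haeser, Prado and Secchin [4] then considered constraints with locally Lipschitz gradients. They showed that RQN is equivalent to the local error bound and to a Polyak–Łojasiewicz inequality, and that it is the weakest constraint qualification (CQ) ensuring boundedness. Later work treats nonsmooth objectives [21] and growing safeguards [10]. A variant of the method for complementarity constraints is studied in [2].

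The necessity result in [4] says that when RQN fails, *some* objective admits an unbounded dual sequence. It does not say what happens for a given objective. The distinction matters for complementarity constraints. There the error bound fails already in the simplest examples, and yet Izmailov, Solodov and Uskov [20] observed that the computed multipliers are typically bounded.

We prove the following results, with the algorithm unchanged.

1. For $C^1$ data, boundedness holds under *critical relaxed quasinormality* (CRQN), a condition involving the gradient of the objective (Theorem 1). Each of the three conditions in [4] implies CRQN, and the implications are strict.

2. For convex or tame constraints, and any $C^1$ objective, only violations of RQN along critical directions matter. In the tame case one may further restrict to directions normal to the pieces of a fixed partition of the feasible set (Theorems 2 and 3).

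3. Let the constraints be tame, and let $f$ be tame or have a locally Lipschitz gradient. For the objective $f(x)-v^Tx$, with $v\in\mathbb R^n$ outside a set of Hausdorff dimension at most $n-1$, boundedness is *equivalent* to the limit being a KKT point. In that case the estimates approach the projections of the safeguarded multipliers onto the multiplier set (Theorem 4). No CQ is assumed.

4. For $C^2$ data, tame constraints and almost every $v$, convergence of the primal sequence to a KKT point implies convergence of the dual sequence, under the projected update and summable tolerances (Theorems 5 and 6).

Examples show that in item 3 tameness cannot be replaced by $C^\infty$ smoothness, and that the bound $n-1$ is attained.

The idea of imposing regularity only along critical directions comes from the theory of optimality conditions; see Gfrerer [19], Bai, Ye and Zhang [8], and Benko and Mehlitz [9]. There the reference point is a local minimizer, and criticality is obtained by comparing objective values. Approximate stationary points of the subproblems allow no such comparison, and the corresponding boundedness statement is false for general smooth constraints (Example 5). We use instead a curve selection argument in the style of Milnor [22].

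Our dimension count and our use of Sard's theorem follow the genericity literature [11, 17]. It is also known that perturbing the constraints generically restores a CQ [12, 17]. Here the constraints are not perturbed, so their degeneracy remains.

Section 2 describes the method and the new condition, and Section 3 proves the boundedness results. Section 4 treats convergence of the dual sequence. Section 5 contains comparisons and counterexamples, and Section 6 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$ and the sup-norm is $\|\cdot\|_\infty$. The projection onto a nonempty closed convex set $S$ is $\Pi_S$, and $z_+$ is the componentwise positive part of $z$. The columns of $\nabla c(x)$ are the gradients $\nabla c_i(x)$. Manifolds are embedded submanifolds of Euclidean space, and $N_xM$ is the normal space of $M$ at $x$. Convergence along an infinite index set $K$ is written $\to_K$.

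## 2 Preliminaries

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^1$. Let $\Omega$ be its feasible set. Put $c=(h,g)$, $q=m+p$, $Y=\mathbb R^m\times\mathbb R^p_+$, and

$$r(x)=\Pi_Y(c(x))=(h(x),g(x)_+),\qquad \Phi(x)=\tfrac12\|r(x)\|^2 .$$

Then $\Phi$ is $C^1$, with $\nabla\Phi(x)=\nabla c(x)r(x)$.

For $x\in\Omega$, let $I(x)=\{i\mid c_i(x)=0\}$ and $Y(x)=\{y\in Y\mid y_i=0\text{ for } i\notin I(x)\}$. The linearized cone, its polar, the critical cone and the multiplier set are

$$\begin{aligned}
\mathcal L(x)&=\{d\mid \nabla c_i(x)^Td=0\ (i\le m),\ \ \nabla c_i(x)^Td\le0\ (i\in I(x),\ i>m)\},\\
\mathcal K(x)&=\{\nabla c(x)y\mid y\in Y(x)\},\\
\mathcal C(x)&=\{d\in\mathcal L(x)\mid \nabla f(x)^Td\le0\},\\
\Lambda(x)&=\{y\in Y(x)\mid \nabla f(x)+\nabla c(x)y=0\}.
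\end{aligned}$$

A KKT point is a feasible point $x$ with $\Lambda(x)\neq\emptyset$.

The method below is Algorithm 1 of [5], written with $y=(\lambda,\mu)$.

**Algorithm 1** (Safeguarded augmented Lagrangian method). Fix $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, a box $B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$ and $\bar y^1\in B$. The tolerances $\varepsilon_k\ge0$ tend to zero. For $k=1,2,\dots$:

*Step 1.* Find $x^k$ such that
$$\|\nabla f(x^k)+\nabla c(x^k)y^k\|_\infty\le\varepsilon_k,\qquad\text{where}\quad y^k=\Pi_Y\big(\bar y^k+\rho_kc(x^k)\big). \tag{1}$$

*Step 2.* Let $\sigma_k=\|y^k-\bar y^k\|_\infty/\rho_k$. If $k=1$ or $\sigma_k\le\tau\sigma_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise choose $\rho_{k+1}\ge\gamma\rho_k$.

*Step 3.* Choose $\bar y^{k+1}\in B$.

The residual in (1) is the gradient of the Powell–Hestenes–Rockafellar augmented Lagrangian, and $\sigma_k$ equals the usual measure $\|(h(x^k),\min\{-g(x^k),\bar\mu^k/\rho_k\})\|_\infty$. We call $\{y^k\}$ the dual sequence.

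Since $\Pi_Y$ is nonexpansive and positively homogeneous,

$$\|y^k-\rho_kr(x^k)\|\le\|\bar y^k\|. \tag{2}$$

Also, the vector $a^k=c(x^k)-(y^k-\bar y^k)/\rho_k$ satisfies

$$a^k_i=0\ \ (i\le m),\qquad a_i^k\le0\ \ (i>m),\qquad y_i^ka_i^k=0\ \ (\text{all } i). \tag{3}$$

The next lemma is standard.

**Lemma 1.** *Let Algorithm 1 generate $x^k\to_K\bar x$.*

*(a) If $i>m$ and $c_i(\bar x)<0$, then $y_i^k=0$ for all large $k\in K$.*

*(b) If $y$ is a limit point of $\{y^k\}_{k\in K}$, then $\bar x\in\Omega$ and $y\in\Lambda(\bar x)$.*

*Proof.* If $\{\rho_k\}$ is bounded, Step 2 gives $\sigma_k\to0$. Then $a^k\to_Kc(\bar x)$, and (3) yields both feasibility and (a). If $\rho_k\to\infty$, then (a) follows from the formula for $y^k$, and the feasibility in (b) follows from (2). In both cases, (a) and a passage to the limit in (1) give $y\in\Lambda(\bar x)$. ∎

**Definition 1** (RQN [5]). A point $\bar x\in\Omega$ satisfies *relaxed quasinormality* if there are no $y\in Y\setminus\{0\}$ and $x^k\to\bar x$ such that

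1. $\nabla c(\bar x)y=0$;
2. $y_ic_i(x^k)>0$ for all $k$, whenever $y_i\ne0$;
3. $|r_i(x^k)|=o\big(\min_{l:\,y_l\neq0}|r_l(x^k)|\big)$ whenever $y_i=0$.

The *error bound* holds at $\bar x$ if $\operatorname{dist}(x,\Omega)\le\kappa\|r(x)\|$ for some $\kappa$ and all $x$ near $\bar x$. The *Polyak–Łojasiewicz condition* of [4] requires instead that $\|r(x)\|\le\kappa\|\nabla\Phi(x)\|$ near $\bar x$.

We call a sequence of infeasible points $x^k\to\bar x\in\Omega$ *abnormal* if

$$\frac{r(x^k)}{\|r(x^k)\|}\to y\quad\text{with}\quad\nabla c(\bar x)y=0. \tag{4}$$

Each of the three conditions above excludes all abnormal sequences (Proposition 1). Our condition excludes only some of them, according to how they approach $\bar x$.

**Definition 2.** A *base* at $\bar x\in\Omega$ is a $C^1$ manifold $M$ with $\bar x\in M\subseteq\Omega$ on which every $c_i$, $i\in I(\bar x)$, vanishes. A sequence $x^k\to\bar x$ with $x^k\notin M$ *has direction $d$ relative to $M$* if
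$$\frac{x^k-u^k}{\|x^k-u^k\|}\to d,$$
where, for large $k$, $u^k$ is a point of $M$ nearest to $x^k$.

The singleton $\{\bar x\}$ is always a base, and it gives the usual notion of direction.

Manifolds are locally closed, so each $x$ near $\bar x$ has a nearest point $u\in M$. This point satisfies $x-u\in N_uM$ and $\|u-\bar x\|\le2\|x-\bar x\|$. Hence every sequence tending to $\bar x$ from outside $M$ has a subsequence with a direction $d$, and $d$ is a unit vector in $N_{\bar x}M$. Along such a subsequence, the mean value theorem gives

$$\frac{c_i(x^k)}{\|x^k-u^k\|}\to\nabla c_i(\bar x)^Td,\qquad i\in I(\bar x). \tag{5}$$

Note also that $\nabla c_i(u)\in N_uM$ for all $u\in M$ and $i\in I(\bar x)$. In particular, $\mathcal K(\bar x)\subseteq N_{\bar x}M$.

**Definition 3** (CRQN). A point $\bar x\in\Omega$ satisfies *critical relaxed quasinormality* if, for some base $M$ at $\bar x$, there are no abnormal sequence $x^k\to\bar x$ and scalars $t_k>0$ such that

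1. $\{x^k\}$ has a direction $d\in\mathcal L(\bar x)$ relative to $M$;
2. $t_k\nabla\Phi(x^k)$ converges to a vector $\nu$;
3. $(\nabla f(\bar x)+\nu)^Td=0$.

Since CRQN depends on $\nabla f(\bar x)$, it is not a CQ, and there is no conflict with the necessity result of [4].

**Example 1.** Let $h(x)=x_1x_2$, $g(x)=(-x_1,-x_2)$ and $\bar x=0$. The sequence $(1/k,1/k)$ is abnormal, with $y=(1,0,0)$, and it violates RQN. Take $M=\{0\}$. Since
$$\nabla\Phi(x)^Tx=2x_1^2x_2^2+\|(-x)_+\|^2\ge0,$$
items 1 and 2 of Definition 3 imply $\nu^Td\ge0$. Moreover, $\mathcal L(0)=\mathbb R^2_+$. Thus item 3 is impossible, and CRQN holds, whenever both entries of $\nabla f(0)$ are positive.

We close this section with the facts we need from tame geometry. Fix an o-minimal structure on the real field. We call a function on $\mathbb R^n$ *tame* if its restriction to each open ball is definable in this structure. With the structure $\mathbb R_{\mathrm{an}}$, for example, all semialgebraic functions and all real analytic functions on $\mathbb R^n$ are tame.

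Sets described by first-order formulas in definable data are definable. This covers closures, derivatives and normal bundles. The following facts can be found in [15, 16].

- **(T1)** A definable function $(0,\delta)\to\mathbb R$ is $C^1$, and either constant or strictly monotone, on some interval $(0,\delta')$.
- **(T2)** Given a definable set $X$ and a definable map on it, $X$ is a finite disjoint union of connected definable $C^2$ manifolds on each of which the map is continuous. The largest of their dimensions is $\dim X$, and it equals the Hausdorff dimension of $X$.
- **(T3)** A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a definable curve in that set.
- **(T4)** For definable sets, closure preserves dimension and definable maps do not increase it. If $M$ and $X\subseteq M\times\mathbb R^N$ are definable and all fibers $X_u$ have dimension at most $e$, then $\dim X\le\dim M+e$.

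## 3 Main results

We first check that CRQN follows from the known sufficient conditions.

**Proposition 1.** *If RQN, the Polyak–Łojasiewicz condition or the error bound holds at $\bar x\in\Omega$, then no abnormal sequence converges to $\bar x$. In particular, CRQN holds at $\bar x$ for every $f$.*

*Proof.* Suppose that $\{x^k\}$ and $y$ satisfy (4). Then $y\in Y$ and $\|y\|=1$, and a tail of the sequence satisfies items 1–3 of Definition 1. So RQN fails. Since $\nabla\Phi(x^k)/\|r(x^k)\|\to0$, the Polyak–Łojasiewicz condition fails too.

Let $p^k$ be a feasible point nearest to $x^k$. We have $y^Tc(p^k)\le0$ and, for large $k$, $y^Tc(x^k)=y^Tr(x^k)$. The mean value theorem and $\nabla c(\bar x)y=0$ give
$$(1+o(1))\|r(x^k)\|\le y^T\big(c(x^k)-c(p^k)\big)=o(\|x^k-p^k\|).$$
Hence the error bound fails. ∎

The next lemma describes iterates whose distance to a base is much larger than $1/\rho_k$.

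**Lemma 2.** *Let Algorithm 1 generate $x^k\to_K\bar x\in\Omega$, let $M$ be a base at $\bar x$, and suppose that $\rho_k\operatorname{dist}(x^k,M)\to_K\infty$. Then, along an infinite subset of $K$, the sequence has a direction $d\in\mathcal L(\bar x)\cap N_{\bar x}M$ relative to $M$, and*
$$\rho_k\nabla\Phi(x^k)\to\nu\quad\text{with}\quad(\nabla f(\bar x)+\nu)^Td=0.$$

*Proof.* Put $s_k=\operatorname{dist}(x^k,M)$ and $b^k=y^k-\rho_kr(x^k)$. By (2), $\{b^k\}$ is bounded. Pass to a subsequence on which $b^k\to b$ and $\{x^k\}$ has a direction $d\in N_{\bar x}M$. Define $\alpha\in\mathbb R^q$ by $\alpha_i=\nabla c_i(\bar x)^Td$ for $i\in I(\bar x)$, and $\alpha_i=0$ otherwise.

By (5), Lemma 1(a) and the boundedness of $\{\bar y^k\}$,
$$\frac{y^k}{\rho_ks_k}\to\Pi_Y(\alpha).$$
Dividing (1) by $\rho_ks_k$ therefore gives $\nabla c(\bar x)\Pi_Y(\alpha)=0$. Taking the inner product with $d$, we obtain
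$$0=\alpha^T\Pi_Y(\alpha)=\|\Pi_Y(\alpha)\|^2 .$$
This says that $d\in\mathcal L(\bar x)$.

We claim that $b_i\nabla c_i(\bar x)^Td=0$ for every $i$. If $i\notin I(\bar x)$, then $y_i^k=r_i(x^k)=0$ for large $k$, so $b_i=0$. If $i\in I(\bar x)$ and $\alpha_i\ne0$, then $i>m$ and $\alpha_i<0$. In this case (5) gives $\rho_kc_i(x^k)\to-\infty$, so again $y_i^k=r_i(x^k)=0$ for large $k$. This proves the claim.

Finally, (1) gives
$$\rho_k\nabla\Phi(x^k)=\nabla c(x^k)(y^k-b^k)\to\nu:=-\nabla f(\bar x)-\nabla c(\bar x)b .$$
By the claim, $(\nabla f(\bar x)+\nu)^Td=-d^T\nabla c(\bar x)b=0$. ∎

**Theorem 1.** *Let Algorithm 1 generate $x^k\to_K\bar x\in\Omega$. If $\bar x$ satisfies CRQN, then $\{y^k\}_{k\in K}$ is bounded, and all its limit points belong to $\Lambda(\bar x)$.*

*Proof.* Let $M$ be a base as in Definition 3. Suppose that $\|y^k\|\to\infty$ along a subset of $K$. By (2), $\rho_k\|r(x^k)\|\to\infty$ along this subset, so these iterates are eventually infeasible. Since $r$ is locally Lipschitz and vanishes on $M$, we also have $\rho_k\operatorname{dist}(x^k,M)\to\infty$.

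Lemma 2 provides a subsequence satisfying items 1–3 of Definition 3 with $t_k=\rho_k$. On a further subsequence, $r(x^k)/\|r(x^k)\|\to y$ and
$$\nabla c(\bar x)y=\lim\frac{\rho_k\nabla\Phi(x^k)}{\rho_k\|r(x^k)\|}=0 .$$
This subsequence is abnormal, which contradicts CRQN. The last assertion is Lemma 1(b). ∎

By Proposition 1 and Example 1, Theorem 1 strictly extends [5, Theorem 3], as well as boundedness at feasible limit points under the conditions of [4].

The verification in Example 1 used the inequality $\nu^Td\ge0$. It says that, in the limit, infeasibility does not decrease as one moves away from the base. We give this property a name.

**Definition 4.** A base $M$ at $\bar x$ is *monotone* at $\bar x$ if $\nu^Td\ge0$ whenever a sequence $x^k\to\bar x$ has direction $d$ relative to $M$ and $t_k\nabla\Phi(x^k)\to\nu$ with $t_k>0$.

If $h$ is affine and each $g_j$ is convex, then every base is monotone. Indeed, $\Phi$ is then convex, so $\nabla\Phi(x)^T(x-u)\ge\Phi(x)\ge0$ for all $u\in\Omega$. Theorem 3 will provide monotone bases without convexity.

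To identify the dual sequence we use a special case of a known stability property of polyhedral projections [23]. We include its short proof.

**Lemma 3.** *Let $\bar x\in\Omega$. For $w\in\mathcal K(\bar x)$, put $\Lambda_w=\{y\in Y(\bar x)\mid\nabla c(\bar x)y=w\}$. Then $y=\Pi_{\Lambda_w}(b)$ if and only if*
$$\nabla c(\bar x)y=w\quad\text{and}\quad y=\Pi_{Y(\bar x)}\big(b+\nabla c(\bar x)^T\zeta\big)\ \text{ for some }\zeta\in\mathbb R^n .$$
*Moreover, $(b,w)\mapsto\Pi_{\Lambda_w}(b)$ is Lipschitz on $\mathbb R^q\times\mathcal K(\bar x)$.*

*Proof.* The displayed relations are the necessary and sufficient optimality conditions of the convex quadratic program that defines the projection. They show that the graph of the map is a finite union of polyhedra. Being single-valued, the map is affine on each of finitely many closed polyhedra that cover its convex domain. Splitting a segment of the domain among these polyhedra gives the Lipschitz property. ∎

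**Theorem 2.** *Let Algorithm 1 generate $x^k\to_K\bar x\in\Omega$, and let $M$ be a monotone base at $\bar x$.*

*(a) If no abnormal sequence converging to $\bar x$ has a direction in $\mathcal C(\bar x)\cap N_{\bar x}M$ relative to $M$, then CRQN holds at $\bar x$ and $\{y^k\}_{k\in K}$ is bounded.*

*(b) If*
$$\mathcal C(\bar x)\cap N_{\bar x}M=\{0\}, \tag{6}$$
*then the conclusions of (a) hold, $\{\rho_k\operatorname{dist}(x^k,M)\}_{k\in K}$ is bounded, and*
$$y^k-\Pi_{\Lambda(\bar x)}(\bar y^k)\to_K0. \tag{7}$$

*Proof.* If a sequence satisfies items 1–3 of Definition 3, then monotonicity gives $\nabla f(\bar x)^Td=-\nu^Td\le0$. Hence $d\in\mathcal C(\bar x)\cap N_{\bar x}M$. Together with Theorem 1, this proves (a).

Assume (6). Directions are unit vectors, so (a) applies and $\Lambda(\bar x)\neq\emptyset$. Let $u^k\in M$ be nearest to $x^k$, and put $\zeta^k=\rho_k(x^k-u^k)$. If $\{\zeta^k\}_{k\in K}$ were unbounded, Lemma 2 and monotonicity would produce a unit vector in $\mathcal C(\bar x)\cap N_{\bar x}M$. So this sequence is bounded.

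For $i\in I(\bar x)$, the mean value theorem gives a point $\xi^{k,i}$ between $u^k$ and $x^k$ with
$$\rho_kc_i(x^k)=\nabla c_i(\bar x)^T\zeta^k+e_i^k,\qquad e_i^k=\big(\nabla c_i(\xi^{k,i})-\nabla c_i(\bar x)\big)^T\zeta^k. \tag{8}$$
Set $e_i^k=0$ for $i\notin I(\bar x)$. By Lemma 1(a), for large $k\in K$,
$$y^k=\Pi_{Y(\bar x)}\big(\bar y^k+e^k+\nabla c(\bar x)^T\zeta^k\big).$$
Lemma 3 shows that $y^k=\Pi_{\Lambda_{w^k}}(\bar y^k+e^k)$, where $w^k=\nabla c(\bar x)y^k$. Since $\Lambda(\bar x)=\Lambda_{-\nabla f(\bar x)}$, it also gives a constant $\kappa$ with
$$\|y^k-\Pi_{\Lambda(\bar x)}(\bar y^k)\|\le\kappa\big(\|e^k\|+\|\nabla f(\bar x)+\nabla c(\bar x)y^k\|\big). \tag{9}$$
The right-hand side tends to zero along $K$ by (1), (8) and the boundedness of $\zeta^k$ and $y^k$. ∎

For instance, if $\bar y^k=0$ for all $k$, then (7) says that the estimates converge along $K$ to the multiplier of least norm.

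We now construct monotone bases for tame constraints. The following standard fact allows us to replace a sequence approaching a manifold by a curve lying in a single normal space.

**Lemma 4.** *Let $M$ be a definable $C^1$ manifold of dimension $\ell$, and let $A\subseteq M\times\mathbb R^N$ be definable. Then the set*
$$E=\{u\in M\mid(\operatorname{cl}A)_u\ne\operatorname{cl}(A_u)\}$$
*has dimension less than $\ell$. In particular, it is empty if $\ell=0$.*

*Proof.* The inclusion $\operatorname{cl}(A_u)\subseteq(\operatorname{cl}A)_u$ always holds. By (T3), there is a definable choice of $\varphi(u)\in(\operatorname{cl}A)_u\setminus\operatorname{cl}(A_u)$ for $u\in E$. Put $\delta(u)=\min\{1,\operatorname{dist}(\varphi(u),A_u)\}>0$.

Suppose that $\dim E=\ell$. By (T2), $\varphi$ and $\delta$ are continuous on a nonempty set $U\subseteq E$ that is open in $M$. Fix $u\in U$, and take $(u^k,\eta^k)\in A$ converging to $(u,\varphi(u))$. For large $k$ we have $u^k\in U$, and so $\delta(u^k)\le\|\varphi(u^k)-\eta^k\|\to0$. This contradicts $\delta(u^k)\to\delta(u)>0$. ∎

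**Theorem 3.** *Let $h$ and $g$ be $C^1$ and tame.*

*(a) For every $\bar x\in\Omega$, the base $\{\bar x\}$ is monotone at $\bar x$.*

*(b) There is a locally finite partition $\mathcal M$ of $\Omega$ into bounded definable $C^2$ manifolds, each of which is a monotone base at every one of its points.*

*Proof.* We show, by induction on $\dim X$, that every bounded definable set $X\subseteq\Omega$ has a finite partition into manifolds as in (b). Then (a) is the case $X=\{\bar x\}$. Part (b) follows by treating the sets $\{x\in\Omega\mid j-1\le\|x\|<j\}$, $j\ge1$.

By (T2), we can split $X$ into finitely many connected definable $C^2$ manifolds on which $I(\cdot)$ is constant. Each such manifold $M$ is a base at all of its points. Consider the definable set
$$A=\left\{(u,z,d,\nu)\ \middle|\ \begin{array}{l}u\in M,\ \ z\in N_uM,\ \ 0<\|z\|<1,\ \ d=z/\|z\|,\\ \nu=t\nabla\Phi(u+z)\text{ for some }t>0\end{array}\right\},$$
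and let $E\subseteq M$ be given by Lemma 4. We claim that $M$ is monotone at each $\bar x\in M\setminus E$.

Let $x^k\to\bar x$ have direction $d$ relative to $M$, and let $t_k\nabla\Phi(x^k)\to\nu$ with $t_k>0$. Taking $z^k=x^k-u^k$ shows that $(\bar x,0,d,\nu)\in\operatorname{cl}A$. As $\bar x\notin E$, we have $(0,d,\nu)\in\operatorname{cl}(A_{\bar x})$. By (T3), there is a definable curve
$$(z(s),d(s),\nu(s))\in A_{\bar x}\quad\text{tending to }(0,d,\nu)\text{ as }s\downarrow0 .$$

The function $\|z(s)\|$ is positive and tends to zero. By (T1), it is continuous and strictly increasing near $0$, so we may reparametrize to have $\|z(s)\|=s$. Then $z(s)/s=d(s)\to d$. Again by (T1), $z$ is $C^1$ for small $s>0$, and each component of $z'(s)$ has a limit in $[-\infty,\infty]$. L'Hôpital's rule identifies these limits and gives $z'(s)\to d$.

The definable function $\psi(s)=\Phi(\bar x+z(s))$ is nonnegative and tends to zero. By (T1), it is nondecreasing near $0$. Since $\nu(s)$ is a positive multiple of $\nabla\Phi(\bar x+z(s))$, the number $\nu(s)^Tz'(s)$ is a positive multiple of $\psi'(s)\ge0$. Letting $s\downarrow0$ gives $\nu^Td\ge0$, as claimed.

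The set $M\setminus\operatorname{cl}E$ is open in $M$. Since Definition 4 is local, this set is a monotone base at each of its points. By Lemma 4 and (T4), the remainder $M\cap\operatorname{cl}E$ is empty or has dimension less than $\dim X$. The induction hypothesis applies to it. ∎

Thus, for convex or tame constraints and any $C^1$ objective, a dual subsequence can be unbounded at a feasible limit $\bar x$ only if RQN is violated along a nonzero critical direction. In the tame case, Theorem 2 also applies to the member of $\mathcal M$ that contains $\bar x$.

We next show that, for this base, (6) typically holds at all KKT points. For $v\in\mathbb R^n$, let $(\mathrm P_v)$ be problem (P) with objective $f_v(x)=f(x)-v^Tx$ and the same constraints. When we discuss $(\mathrm P_v)$, the sets $\mathcal C$ and $\Lambda$ and the condition CRQN refer to $f_v$.

**Theorem 4.** *Let $f,h,g$ be $C^1$, with $h$ and $g$ tame. Assume that $f$ is tame or that $\nabla f$ is locally Lipschitz. There is a set $V\subseteq\mathbb R^n$ of Hausdorff dimension at most $n-1$, depending only on $f,h,g$, with the following property.*

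*If $v\notin V$ and Algorithm 1, applied to $(\mathrm P_v)$, generates $x^k\to_K\bar x$, then the following are equivalent:*

1. *$\bar x$ is a KKT point of $(\mathrm P_v)$;*
2. *$\bar x$ is feasible and satisfies CRQN;*
3. *$\{y^k\}_{k\in K}$ is bounded.*

*If they hold, then so does (7), and (6) holds for the manifold $M\in\mathcal M$ containing $\bar x$. If they fail, then $\|y^k\|\to_K\infty$.*

*Proof.* For $M\in\mathcal M$ of dimension $\ell$, consider the definable set
$$D_M=\{(x,w)\mid x\in M,\ w\in\mathcal K(x),\ w^Td\ge0\text{ for some nonzero }d\in\mathcal L(x)\cap N_xM\}.$$
It is empty if $\ell=n$. Otherwise, its fiber over $x$ is contained in $\mathcal K(x)\subseteq N_xM$. If $w$ belongs to this fiber and $d$ is as in the definition, then $(w+td)^Td>0$ for all $t>0$. Hence $w+td\in N_xM\setminus\mathcal K(x)$.

The fiber therefore has empty interior in $N_xM$, so its dimension is at most $n-\ell-1$. By (T4), $\dim D_M\le n-1$. Define
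$$V=\bigcup_{M\in\mathcal M}\{\nabla f(x)+w\mid(x,w)\in D_M\}.$$
On $D_M$, the map $(x,w)\mapsto\nabla f(x)+w$ is definable or locally Lipschitz. In either case its image has Hausdorff dimension at most $n-1$. Since $\mathcal M$ is countable, the same bound holds for $V$.

Let $v\notin V$, and let $\bar x\in M\in\mathcal M$ be a KKT point of $(\mathrm P_v)$. Then $w=v-\nabla f(\bar x)=-\nabla f_v(\bar x)$ belongs to $\mathcal K(\bar x)$, and $(\bar x,w)\notin D_M$. This is exactly (6). By Theorems 2 and 3, item 1 implies item 2 and (7).

Item 2 implies item 3 by Theorem 1. Finally, by Lemma 1(b), item 1 holds as soon as $\{y^k\}_{k\in K}$ has a bounded subsequence. This gives the remaining implication and the last assertion. ∎

In this setting, every condition that makes a limit point a KKT point also gives bounded multipliers. Feasible limit points of Algorithm 1 are KKT points under the constant positive generators condition (CPG) [6] or the cone-continuity property (CCP) [7]. Local minimizers are KKT points under Guignard's condition. We obtain the following.

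**Corollary 1.** *Under the assumptions of Theorem 4, let $v\notin V$ and $x^k\to_K\bar x\in\Omega$. Then $\{y^k\}_{k\in K}$ is bounded if $\bar x$ satisfies CPG or CCP. It is also bounded if $\bar x$ is a local minimizer of $(\mathrm P_v)$ satisfying Guignard's condition.*

## 4 Extensions

For $C^2$ data, (7) has a quantitative form.

**Theorem 5.** *Let $f,h,g$ be $C^2$, with $h$ and $g$ tame. There is a Lebesgue null set $V'\subseteq\mathbb R^n$, depending only on $f,h,g$, with the following property. Let $v\notin V'$, and let Algorithm 1, applied to $(\mathrm P_v)$, generate $x^k\to_K\bar x$, where $\bar x$ is a KKT point. Then, for some $\kappa$ and all large $k\in K$,*
$$\|x^k-\bar x\|+\|y^k-\Pi_{\Lambda(\bar x)}(\bar y^k)\|\le\kappa(\varepsilon_k+\sigma_k). \tag{10}$$

*Proof.* For $M\in\mathcal M$, the normal bundle $NM=\{(u,w)\mid u\in M,\ w\in N_uM\}$ is a $C^1$ manifold of dimension $n$. The map $G_M:NM\to\mathbb R^n$, $G_M(u,w)=\nabla f(u)+w$, is $C^1$. By Sard's theorem, its critical values form a null set. Let $V'$ be the union of $V$ and these countably many null sets.

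Let $v\notin V'$ and $\bar x\in M\in\mathcal M$. By Theorem 4, (6) holds and $\{y^k\}_{k\in K}$ is bounded. Let $u^k\in M$ be nearest to $x^k$, and put $s_k=\|x^k-u^k\|$. All estimates below are for large $k\in K$.

First we show that $s_k=O(\sigma_k)$. Otherwise there is a subsequence on which $s_k>0$, $\sigma_k/s_k\to0$, $y^k\to y\in\Lambda(\bar x)$, and $\{x^k\}$ has a direction $d\in N_{\bar x}M$. Since $\|a^k-c(x^k)\|_\infty=\sigma_k$, relation (5) gives
$$a_i^k/s_k\to\nabla c_i(\bar x)^Td,\qquad i\in I(\bar x).$$
By (3), $d\in\mathcal L(\bar x)$ and $y_i\nabla c_i(\bar x)^Td=0$ for all $i\in I(\bar x)$. Thus $\nabla f_v(\bar x)^Td=0$, which contradicts (6).

Next we estimate $\|u^k-\bar x\|$. Put $\bar w=-\nabla f_v(\bar x)\in N_{\bar x}M$, so that $G_M(\bar x,\bar w)=v$. As $v$ is a regular value, the inverse function theorem gives a constant $\kappa_1$ with
$$\|u-\bar x\|\le\kappa_1\|\nabla f_v(u)+w\|\quad\text{for all }(u,w)\in NM\text{ near }(\bar x,\bar w). \tag{11}$$
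By Lemma 1(a), $\nabla c(u^k)y^k\in N_{u^k}M$. By (1), the boundedness of $y^k$ and the local Lipschitz continuity of the gradients,
$$\|\nabla f_v(u^k)+\nabla c(u^k)y^k\|=O(\varepsilon_k+s_k).$$
In particular, $(u^k,\nabla c(u^k)y^k)\to_K(\bar x,\bar w)$, so (11) applies. We conclude that
$$\|x^k-\bar x\|\le s_k+\|u^k-\bar x\|=O(\varepsilon_k+\sigma_k).$$

Finally, (8) gives $\|e^k\|=O(\|x^k-\bar x\|)$, and (1) gives
$$\|\nabla f_v(\bar x)+\nabla c(\bar x)y^k\|=O(\varepsilon_k+\|x^k-\bar x\|).$$
Substituting these bounds in (9) proves (10). ∎

With the usual choice in Step 3, estimate (10) shows that the dual iteration is an inexact method of alternating projections between $B$ and $\Lambda(\bar x)$. We use the theorem of Cheney and Goldstein [14]: if $B$ and $\Lambda$ are nonempty closed convex sets and $B$ is compact, then the iterates of $\Pi_B\circ\Pi_\Lambda$ converge, from any starting point, to a point of $B$ nearest to $\Lambda$.

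**Theorem 6.** *Under the assumptions of Theorem 5, let $v\notin V'$. Suppose that the whole sequence $\{x^k\}$ converges to a KKT point $\bar x$ of $(\mathrm P_v)$, and that $\bar y^{k+1}=\Pi_B(y^k)$ for all $k$.*

*(a) If $\sum_k\varepsilon_k<\infty$ or $\varepsilon_k=O(\sigma_k)$, then $\{y^k\}$ converges to a point of $\Lambda(\bar x)$ nearest to $B$.*

*(b) If $\tau>0$, $\varepsilon_k=O(\sigma_k)$ and $y^k\in B$ for all large $k$, then $\{\rho_k\}$ is bounded and $\{(x^k,y^k)\}$ converges R-linearly.*

*Proof.* (a) By Theorem 4, $\{y^k\}$ is bounded, so $\sigma_k\le\beta/\rho_k$ for some $\beta$. Split the indices into maximal blocks on which $\rho_k$ is constant. By Step 2, $\sigma_k\le\tau\sigma_{k-1}$ at each index of a block other than its first and last. The sum of $\sigma_k$ over a block with penalty parameter $\rho$ is therefore at most
$$\frac\beta\rho\left(\frac1{1-\tau}+1\right).$$
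The parameter grows by a factor of at least $\gamma$ from one block to the next, so $\sum_k\sigma_k<\infty$. By (10), the numbers $\delta_k=\|y^k-\Pi_{\Lambda(\bar x)}(\bar y^k)\|$ are summable.

The map $T=\Pi_B\circ\Pi_{\Lambda(\bar x)}$ is nonexpansive, and $\|\bar y^{k+1}-T\bar y^k\|\le\delta_k$. Hence
$$\|\bar y^{k+j}-T^j\bar y^k\|\le\sum_{i\ge k}\delta_i\qquad\text{for all }j\ge1 .$$
Let $p^k=\lim_jT^j\bar y^k$, which is a point of $B$ nearest to $\Lambda(\bar x)$. Every limit point of the bounded sequence $\{\bar y^j\}$ lies within $\sum_{i\ge k}\delta_i$ of $p^k$, for every $k$. It follows that $\{\bar y^k\}$ and $\{p^k\}$ converge to a common limit $b$, which is again a point of $B$ nearest to $\Lambda(\bar x)$. Since $\delta_k\to0$, we get $y^k\to\Pi_{\Lambda(\bar x)}(b)$. This proves (a).

(b) For large $k$ we have $\bar y^k=y^{k-1}$. By (10), there is a constant $\kappa_2$ with
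$$\rho_k\sigma_k\le\|y^k-\bar y^k\|\le\delta_k+\operatorname{dist}(y^{k-1},\Lambda(\bar x))\le\delta_k+\delta_{k-1}\le\kappa_2(\sigma_k+\sigma_{k-1}).$$
If $\rho_k\to\infty$, this gives $\sigma_k\le\tau\sigma_{k-1}$ for all large $k$. Step 2 then keeps $\rho_k$ constant, a contradiction.

So $\{\rho_k\}$ is eventually constant, and $\sigma_k=O(\tau^k)$. Consequently $\|y^k-y^{k-1}\|=O(\tau^k)$ and, by (10), $\|x^k-\bar x\|=O(\tau^k)$. ∎

Fernández and Solodov [18] proved local linear convergence without a CQ under second-order sufficiency. They start near a multiplier and select subproblem solutions that satisfy a localization condition. Theorem 6 assumes tameness, genericity and primal convergence instead. It requires neither a good initial multiplier nor such a selection.

## 5 Relationship between CRQN and known CQs

Proposition 1 and Example 1 show that CRQN is strictly weaker than RQN and the error bound. It can also hold when Abadie's condition fails and the critical cone is nontrivial.

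**Example 2** (CRQN does not imply Abadie's condition). Let $f(x)=x_2$, $g(x)=(-x_2,\ x_2^2-x_1^2)$ and $\bar x=0$. The feasible set is $\{x\mid0\le x_2\le|x_1|\}$. The vector $(0,1)\in\mathcal L(0)$ is not tangent to it, so Abadie's condition fails.

We have $\mathcal C(0)=\mathbb R\times\{0\}$. Along an infeasible sequence with direction $(\pm1,0)$ relative to $\{0\}$, eventually $g_2<0$, and so $r/\|r\|=(1,0)$. Since $\nabla g_1(0)\ne0$, such a sequence is not abnormal. Theorems 2(a) and 3(a) give CRQN.

The remaining examples use a common construction. Suppose that, for all large $\rho$, we have infeasible points $\xi(\rho)$ with
$$\xi(\rho)\to\bar x\quad\text{and}\quad\nabla f(\xi(\rho))+\rho\nabla\Phi(\xi(\rho))\to0\qquad(\rho\to\infty).$$
Take $\bar y^k=0\in B$, a large $\rho_1$ and $x^k=\xi(\rho_k)$, and let $\varepsilon_k$ be the norm of the residual in (1). If $\rho_k$ were eventually constant, then $\sigma_k$ would eventually be a positive constant, contrary to Step 2. So $\rho_k\to\infty$, and we obtain a run of Algorithm 1 with $x^k\to\bar x$ and $y^k=\rho_kr(x^k)$.

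This construction shows that both alternatives in Theorem 4 can occur for open sets of $v$. Consider Example 1 with $f=0$. If $v_1,v_2<0$, the origin satisfies CRQN. If $v_1,v_2>0$, the origin is not a KKT point, but it is the limit of the exact stationary points $\xi(\rho)=(\rho v_1v_2)^{-1/3}(v_2,v_1)$.

**Example 3** (The bound $n-1$ is attained, even under CCP). Let $f=0$ and
$$g(x)=(x_1^3-x_2,\ \ x_1^3+x_2,\ \ x_1,\ \ x_2^3).$$
Systems of this type appear in [6]. Here $\mathcal K(0)=\mathbb R_+\times\mathbb R$ contains all constraint gradients at all points, so CCP holds at the origin. If $v_1>0$, then $\mathcal C(0)=\{0\}$, and Theorem 2(b) applies.

If $v=(0,b)$ with $b>0$, the origin is a global minimizer and a KKT point of $(\mathrm P_v)$. Take $\xi(\rho)=(-t,t^3)$, where $3\rho t^{15}=b$. Only $g_4$ is violated, and $\rho\nabla\Phi(\xi(\rho))=v$. The resulting run solves each subproblem exactly, and yet
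$$y_4=\rho t^9=\frac b{3t^6}\to\infty .$$
So $V$ must contain a half-line in $\mathbb R^2$. Adding free variables $x_3,\dots,x_n$ and taking $f=\frac12\sum_{i\ge3}x_i^2$ gives an exceptional set of dimension $n-1$ for every $n\ge2$.

**Example 4** (A base need not be monotone, even for polynomials). Let $f(x)=x_1^2+x_2$ and $g(x)=(-x_2,\ x_2(x_1^2-x_2))$. The line $M=\mathbb R\times\{0\}$ is a base at the origin, and (6) holds. The multiplier $(1,1)$ satisfies strict complementarity and the second-order sufficient condition.

Take $\xi(\rho)=(t,\tfrac34t^2)$, where $t>0$ and $\rho=32/(3t^6)$. Then
$$\rho\,r(\xi(\rho))=(0,\ 2/t^2),\qquad\nabla f(\xi(\rho))+\rho\nabla\Phi(\xi(\rho))=(5t,0).$$
The dual sequence is unbounded, so $M$ is not monotone at the origin. The active set and the rank of the active gradients are constant on $M$. Thus the partition in Theorem 3 cannot be obtained from these data alone.

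**Example 5** (Tameness cannot be replaced by smoothness). Let $n=1$, $g_1(x)=-x$ and $g_2(x)=e^{-1/x^2}\sin(1/x)$, with $g_2(0)=0$. These functions are $C^\infty$. For the objective $ax$ with $a>0$, the origin is a KKT point and $\mathcal C(0)=\{0\}$.

The continuous function $\psi=-(g_2)_+\,g_2'$ vanishes at $0$ and is positive at arbitrarily small $x>0$. So, for large $\rho$, the equation $\rho\psi(x)=a$ has a smallest positive solution $\xi(\rho)$, and $\xi(\rho)\to0$. Since $\Phi'=-\psi$ on $(0,\infty)$, these points are exactly stationary. However,
$$y_2=\rho\,g_2(\xi(\rho))=\frac a{|g_2'(\xi(\rho))|}\to\infty .$$
Thus, with $f=0$, the conclusion of Theorem 4 fails for every $v<0$.

## 6 Conclusions

The error bound is the right condition for dual boundedness when all objective functions must be covered at once. For a given objective, the strictly weaker condition CRQN is sufficient. For tame constraints and almost every linear perturbation of an objective as in Theorem 4, CRQN is also necessary, and it holds exactly at the limit points that admit a Lagrange multiplier. We do not claim that it is necessary for every objective.

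Our results use the unscaled test (1). They do not extend to the scaled tolerances $\varepsilon_k=o(\|(1,y^k)\|_\infty)$ allowed in [5, Theorem 5]. Indeed, in Example 1 the points $\rho^{-1/3}(1,1)$ have bounded residual and multiplier $(\rho^{1/3},0,0)$, whatever the objective. It would be interesting to find the corresponding results for conic constraints and for methods without safeguards.
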